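# On the Limits of Momentum Without Shrinking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu and Orabona proved that SGD with Momentum (SGDM), with constant momentum and stepsizes $c/\sqrt t$, has last-iterate error $\Omega(\ln T/\sqrt T)$ on unconstrained convex Lipschitz problems. We extend this bound to every momentum sequence, including increasing ones. We then let the stepsizes be arbitrary too, and determine all monotone rates that SGDM can guarantee without knowing $T$: a nonincreasing rate $r_T$ is attainable up to a constant if and only if $\sum_T (Tr_T)^{-2}<\infty$. In particular, $\sqrt{\ln T/T}$, the optimal rate of projected SGD, is out of reach. The lower bound holds with exact subgradients and for every output rule. The best guarantee of the form $C/\sqrt T$ valid for all $T\le N$ has $C=(1/8+o(1))\sqrt{\ln N}$. Finally, we determine how much the iterates must be shrunk to attain any faster rate.

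## 1 Introduction

Momentum is a standard part of stochastic optimization in machine learning. It is usually run without projections, and often without a stopping time fixed in advance. In this paper SGDM denotes the updates
$$x_{t+1}=x_t-\eta_t m_t,\qquad m_t=\beta_t m_{t-1}+(1-\beta_t)g_t, \tag{1}$$
where $g_t$ is a stochastic subgradient and the sequences $\eta_t\ge0$ and $\beta_t\in[0,1]$ are predetermined.

Li, Liu and Orabona (2022) studied (1) on convex Lipschitz functions over $\mathbb R^d$. For constant $\beta$ and $\eta_t=ct^{-\alpha}$, $0\le\alpha\le1/2$, they proved a last-iterate lower bound of order $(1-\beta)^2T^{-\alpha}\ln T$. They then obtained the optimal rate $O(1/\sqrt T)$ with a method based on Follow-the-Regularized-Leader (FTRL). That method changes two things at once: its momentum increases, and its iterates are shrunk towards the initial point. Their lower bound leaves open whether a better choice of $\eta_t$ and $\beta_t$ would have been enough. On bounded domains it is enough (Tao et al., 2021).

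We show that in the unconstrained setting it is not. Let $E_T$ be the worst-case error at time $T$, normalized by the Lipschitz constant and the initial distance to a minimizer. Our main result is that *every* choice of stepsizes and momenta in (1) satisfies
$$\sum_{T\ge1}\frac1{T^2E_T^2}\le 87. \tag{2}$$
This excludes the rates $1/\sqrt T$, $\sqrt{\ln T/T}$, and even $\sqrt{\ln T\ln\ln T/T}$. Conversely, every nonincreasing rate for which the series converges is attained by some SGDM. If shrinking is allowed, the partial sums of the same series give the total amount of shrinking that is necessary and sufficient.

The reason is that SGDM never reduces the weight of an old subgradient. To have error $r_T$ at time $T$, it must give total weight about $1/r_T$ to fewer than $T$ subgradients. These can add about $1/(Tr_T^2)$ to the squared distance from the minimizer, and the contributions of different time scales accumulate. Hardy's inequality makes this precise without any regularity of the parameters.

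Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 proves the lower bounds, Section 5 gives matching upper bounds, and Section 6 concludes.

## 2 Related Work

**Stochastic momentum methods.** Momentum goes back to Polyak (1964). Increasing momentum is closely related to evaluating subgradients at averaged iterates (Nesterov and Shikhman, 2015; Cutkosky, 2019; Defazio, 2020). With unknown $T$, Tao et al. (2021) obtain $O(1/\sqrt T)$ using projections onto a bounded domain, and Sebbouh et al. (2021) obtain $O(\ln T/\sqrt T)$ for smooth unconstrained problems. Li et al. (2022) replace projections by shrinking.

**Lower bounds.** Harvey et al. (2019) showed that the $O(\ln T/\sqrt T)$ bound of Shamir and Zhang (2013) for SGD is tight. We use their hard function, as do Li et al. (2022) and Kornowski and Shamir (2026). Beretta et al. (2026) prove a logarithmic loss for SGD with stepsizes $c/\sqrt t$ in dimension one, using bounded noise. The instance in our Proposition 1 is of the same kind. In online learning, Orabona and Pál (2018) separate mirror descent from FTRL on unbounded domains. Their result concerns regret against changing losses.

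**Anytime rates.** Jain et al. (2019) gave horizon-dependent stepsizes with last-iterate rate $O(1/\sqrt T)$, and conjectured that knowing $T$ is necessary. Zamani and Glineur (2025) showed that no stepsize sequence is exactly optimal at all horizons. The closest result to ours is by Kornowski and Shamir (2026): the best anytime rate of projected SGD on a bounded domain is $\Theta(\sqrt{\ln T/T})$. Without projections we obtain a strictly stronger lower bound, and it covers all momentum sequences. They also ask whether the horizons with error $O(1/\sqrt T)$ must have density zero. Corollary 2 proves the unconstrained version of this statement.

*Table 1: Last-iterate error without knowledge of $T$ and without shrinking.*

| Momentum | Stepsizes | Domain | Result | Reference |
|---|---|---|---|---|
| none | best | bounded | $\Theta(\sqrt{\ln T/T})$ | Kornowski and Shamir (2026) |
| increasing | specific | bounded | $O(1/\sqrt T)$ | Tao et al. (2021) |
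| constant | $c/\sqrt t$ | $\mathbb R^d$ | $\Omega(\ln T/\sqrt T)$ | Li et al. (2022) |
| arbitrary | $c/\sqrt t$ | $\mathbb R^d$ | $\Omega(\ln T/\sqrt T)$ | Corollary 1 |
| best | best | $\mathbb R^d$ | $O(r_T)$ iff $\sum (Tr_T)^{-2}<\infty$ | Theorems 1 and 3 |

## 3 Problem Set-up

**Notation.** The norm $\|\cdot\|$ is Euclidean, inequalities between vectors are coordinatewise, and $H_t=\sum_{i\le t}1/i$. We write $\mathbb E_t$ for expectation conditional on the history before $g_t$ is drawn.

**Setting.** A *schedule* consists of deterministic sequences $\eta_t\ge0$, $\beta_t\in[0,1]$ and $s_t\in(0,1]$. Starting from $x_1=m_0=0$, it generates
$$m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad x_{t+1}=s_tx_t-\eta_tm_t. \tag{3}$$
Its *total shrinking* is $\Lambda_T=\sum_{t<T}\ln(1/s_t)$. An *SGDM schedule* has $s_t\equiv1$. The basic FTRL-based method of Li et al. (2022) has $s_t=t/(t+1)$, so $\Lambda_T=\ln T$.

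The normalization of $m_t$ is immaterial. If $d_t=b_td_{t-1}+a_tg_t$ with $d_0=0$, $b_t\ge0$ and $a_t>0$, then $d_t=\nu_tm_t$, where $\nu_0=0$, $\nu_t=b_t\nu_{t-1}+a_t$ and $\beta_t=1-a_t/\nu_t$.

An *instance* is a convex $1$-Lipschitz function $f:\mathbb R^d\to\mathbb R$, in any dimension, with a minimizer $x^\star$ satisfying $\|x^\star\|\le1$. For Lipschitz constant $G$ and distance $D$, multiply stepsizes by $D/G$ and errors by $GD$. We consider two assumptions.

- **(H1)** Exact subgradients: $g_t\in\partial f(x_t)$.
- **(H2)** Stochastic subgradients: $\mathbb E_tg_t\in\partial f(x_t)$ and $\mathbb E\|g_t\|^2\le1$.

A *run* is any sequence satisfying (3) and (H1). Let $E_T$ be the supremum of $f(x_T)-f^\star$ over instances and runs. Let $\bar E_T\ge E_T$ be the supremum of $\mathbb Ef(x_T)-f^\star$ under (H2). We prove lower bounds for $E_T$ and upper bounds for $\bar E_T$.

## 4 Lower Bound for SGDM

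To treat all schedules together, we unroll (3) as $x_t=-\sum_{j<t}W_{t,j}g_j$. Here
$$W_{t,j}=e^{-\Lambda_t}\sum_{k<t}e^{\Lambda_{k+1}}\eta_kM_{k,j},\qquad 
M_{k,j}=\begin{cases}(1-\beta_j)\beta_{j+1}\cdots\beta_k,&j\le k,\\0,&j>k.\end{cases} \tag{4}$$
The vector $W_t=(W_{t,j})_j$ is nonnegative and vanishes for $j\ge t$. With the convention $0/0=0$, define
$$S_T=\sum_jW_{T,j},\qquad Q_T=1+\|W_T\|^2,\qquad U_T=\sum_j\frac{W_{T,j}^2}{\sum_{i\ge j}W_{T,i}}.$$

For $a\in\mathbb R^T_{\ge0}$ and $b\ge0$, let $h_i=(a_1,\dots,a_{i-1},-b,0,\dots,0)\in\mathbb R^T$ and
$$f_{a,b}(x)=\max\Big\{0,\ \max_{i\le T}\langle h_i,x\rangle\Big\}.$$
This function is convex and $\sqrt{b^2+\|a\|^2}$-Lipschitz, with minimum $0$ at the origin.

**Theorem 1 (Lower bound for every schedule).**

*(a) For every schedule and every $T$,*
$$\frac1{E_T}\le1+\frac{4S_T}{Q_T}\qquad\text{and}\qquad E_T\ge\frac{U_T}{12}.$$

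*(b) Every SGDM schedule satisfies $\sum_{T\ge1}(TE_T)^{-2}\le87$. Moreover, $\sum_{T>M}(TE_T)^{-2}\le(8+M^{-1/2})^2$ for all integers $M\ge1$.*

*(c) Every schedule satisfies $\sum_{T\le N}(TE_T)^{-2}\le210(1+\Lambda_N)$ for all $N$.*

The proof uses three lemmas. The first says that the weight of a newer subgradient, relative to an older one, can only grow. It lets us control a whole trajectory through its last point.

**Lemma 1.** *The vectors $e^{\Lambda_t}W_t$ are nondecreasing in $t$. If $j<i$ and $t\le T$, then $W_{t,i}W_{T,j}\le W_{t,j}W_{T,i}$.*

*Proof.* The first claim follows from (4). For the second, put $\Delta_{k,l}=M_{k,j}M_{l,i}-M_{k,i}M_{l,j}$ and let $k\le l$. If $k<i$, then $M_{k,i}=0$ and $\Delta_{k,l}\ge0$. If $k\ge i$, then $(M_{l,j},M_{l,i})=\beta_{k+1}\cdots\beta_l\,(M_{k,j},M_{k,i})$ and $\Delta_{k,l}=0$. With $c_k=e^{\Lambda_{k+1}}\eta_k$, we have
$$W_{t,j}W_{T,i}-W_{t,i}W_{T,j}=e^{-\Lambda_t-\Lambda_T}\sum_{k<t}\sum_{l<T}c_kc_l\Delta_{k,l}.$$
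The terms with $l<t$ cancel by antisymmetry, and the others are nonnegative. ∎

**Lemma 2.** *Suppose that $a_j\sum_{i>j}W_{T,i}\le\frac b2W_{T,j}$ for all $j$, and that $a_j=0$ whenever $W_{T,j}=0$. Then some run on $f_{a,b}$ satisfies $f_{a,b}(x_t)\ge\frac b2\langle a,W_t\rangle$ for all $t\le T$.*

*Proof.* By Lemma 1, for $t\le T$,
$$W_{T,j}\,a_j\sum_{i>j}W_{t,i}\le W_{t,j}\,a_j\sum_{i>j}W_{T,i}\le\frac b2W_{t,j}W_{T,j}.$$
Thus $a_j\sum_{i>j}W_{t,i}\le\frac b2W_{t,j}$ if $W_{T,j}>0$. The same holds otherwise, since then $a_j=0$.

Assume inductively that $g_i=h_i$ for $i<t$. Then $x_{t,j}=0$ for $j\ge t$, and for every $j$,
$$x_{t,j}=bW_{t,j}-a_j\sum_{i>j}W_{t,i}\ge\frac b2W_{t,j}\ge0.$$
Hence $\langle h_i,x_t\rangle\le\langle a,x_t\rangle$ for all $i$, with equality at $i=t$. So we may take $g_t=h_t$, and $f_{a,b}(x_t)=\langle a,x_t\rangle\ge\frac b2\langle a,W_t\rangle$. ∎

The third lemma uses Hardy's inequality (Hardy et al., 1952, Theorem 326): for $w\ge0$,
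$$\sum_{T\ge1}\Big(\frac1T\sum_{j\le T}w_j\Big)^2\le4\|w\|^2.$$

**Lemma 3.** *Let $0\le W_1\le W_2\le\cdots$ be any vectors with $W_{T,j}=0$ for $j\ge T$, and define $S_T,Q_T$ as above. Then*
$$Q_N\ge1+\frac14\sum_{T\le N}\frac{S_T^2}{T^2}\quad\text{for all }N,\qquad\text{and}\qquad\sum_{T\ge1}\frac{S_T^2}{T^2Q_T^2}\le4.$$

*Proof.* Let $Z_N=\sum_{T\le N}S_T^2/T^2$. For $T\le N$ we have $S_T\le\sum_{j\le T}W_{N,j}$, so Hardy's inequality gives $Z_N\le4\|W_N\|^2$. Consequently,
$$\sum_T\frac{S_T^2}{T^2Q_T^2}\le\sum_T\frac{Z_T-Z_{T-1}}{(1+Z_T/4)^2}\le\int_0^\infty\frac{dz}{(1+z/4)^2}=4.\qquad∎$$

*Proof of Theorem 1.* (a) Write $W=W_T$, $S=S_T$ and $q=\|W\|^2\le S^2$. The function $y\mapsto\mu\max\{1-y,0\}$ has subgradients in $[-\mu,0]$. Every run on it therefore has $y_T\le\mu S$, and error at least
$$\mu(1-\mu S). \tag{5}$$
If $S\le1/2$, take $\mu=1$. Then $1/E_T\le1+2S\le1+4S/(1+q)$.

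If $S>1/2$, consider $f_{a,b}(x)+\mu\max\{1-y,0\}$ with
$$\mu=\frac1{2S},\qquad a=\frac{bW}{2S},\qquad b^2=\frac{4S^2-1}{4S^2+q}.$$
This is an instance, because $b^2+\|a\|^2+\mu^2=1$ and $(0,1)$ is a minimizer. The variables $x$ and $y$ evolve separately, so Lemma 2 and (5) give
$$E_T\ge\frac{b^2q+1}{4S}=\frac{S(1+q)}{4S^2+q}.$$
Taking reciprocals and using $q/S\le\sqrt q\le1+q$ proves the first bound.

For the second, assume $U=U_T>0$ and put $R_j=\sum_{i\ge j}W_{T,i}$. Choose $b^2=2/3$ and $a_j=bW_{T,j}/(2\max\{R_j,U/2\})$. Since $\max\{R_j,U/2\}^2\ge R_jU/2$, we have $\|a\|^2\le b^2/2$, so $f_{a,b}$ is an instance. The indices with $R_j<U/2$ form a suffix, whose contribution to $U$ is at most its total weight and hence at most $U/2$. Lemma 2 gives $E_T\ge\frac{b^2}4\cdot\frac U2=\frac U{12}$.

(b) For SGDM the vectors $W_T$ are nondecreasing. By (a), Lemma 3 and Minkowski's inequality, for $M\ge0$,
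$$\Big(\sum_{T>M}(TE_T)^{-2}\Big)^{1/2}\le\Big(\sum_{T>M}T^{-2}\Big)^{1/2}+8.$$
Both claims follow, as $(8+\pi/\sqrt6)^2<87$.

(c) Group the times $T\le N$ by the value $k=\lfloor\Lambda_T\rfloor$. There are at most $1+\Lambda_N$ groups. For fixed $k$, Lemma 3 applies to the nondecreasing vectors $\theta_TW_T$, where $\theta_T=e^{\Lambda_T-k-1/2}$. In group $k$ we have $e^{-1/2}\le\theta_T\le e^{1/2}$, so
$$\frac{\theta_TS_T}{1+\theta_T^2\|W_T\|^2}\ge e^{-1/2}\frac{S_T}{Q_T}.$$
Each group thus contributes at most $4e$ to $\sum_TS_T^2/(TQ_T)^2$. Conclude as in (b), using $(8\sqrt e+\pi/\sqrt6)^2<210$. ∎

### 4.1 Consequences

We first return to the stepsizes considered by Li et al. (2022).

**Corollary 1.** *Consider an SGDM schedule and let $c>0$.*

*(i) If $\eta_t=c/\sqrt t$ and the momenta are arbitrary, then, with $\theta=1-\prod_{t\ge1}\beta_t$,*
$$E_T\ge\Big(\frac{c\theta}8-o(1)\Big)\frac{\ln T}{\sqrt T}.$$

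*(ii) If $\eta_t=ct^{-\alpha}$, $0\le\alpha\le1/2$, and $\beta_t\equiv\beta<1$, then $E_T\ge\frac{c}{43T^\alpha}\ln\frac{(1-\beta)T}4$.*

In (i), $\theta=1$ for every constant $\beta<1$ and for increasing momenta such as $\beta_t=t/(t+2)$. If $\theta=0$, the iterates never move and $E_T=1$. For large $T$, part (ii) recovers the earlier theorem up to an absolute constant and removes its factor $(1-\beta)^2$.

*Proof.* (i) Let $\theta>0$. Since $\sum_jM_{k,j}=1-\beta_1\cdots\beta_k\to\theta$, we have $S_T\sim2c\theta\sqrt T$. Lemma 3 gives $Q_T\ge(c^2\theta^2-o(1))\ln T$. Apply Theorem 1(a).

(ii) We have $(1-\beta^{T-j})\eta_T\le W_{T,j}\le\eta_j$. When $1/(1-\beta)\le T-j\le T/2$, the $j$-th term of $U_T$ is therefore at least $(1-1/e)^2\eta_T/(\sqrt2\,(T-j))$. The sum of $1/(T-j)$ over this range is at least $\ln((1-\beta)T/4)$. Apply Theorem 1(a). ∎

Hard instances can be combined. Let $f_k$ be instances with minimum $0$, and let $\epsilon_k>0$ satisfy $\sum_k\epsilon_k^2\le1$. On the orthogonal sum of their domains, define
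$$F(x)=\sum_k\epsilon_k^2f_k(x^{(k)}/\epsilon_k). \tag{6}$$
This convex function has minimum $0$ at $(\epsilon_kx_k^\star)_k$. The norm of this point and, by Cauchy–Schwarz, the Lipschitz constant are at most $(\sum_k\epsilon_k^2)^{1/2}$. Since (3) is linear, runs on the $f_k$, scaled by $\epsilon_k$, form a run on $F$.

**Corollary 2.** *Fix an SGDM schedule.*

*(i) For every $C$, the set $\{T:E_T\le C/\sqrt T\}$ has natural density zero, and the set $\{T:E_T\le C\sqrt{\ln T/T}\}$ has logarithmic density zero.*

*(ii) If $r_T>0$ and $\sum_T(Tr_T)^{-2}=\infty$, there are a single instance $F$ on the Hilbert space $\ell_2$ and a run with $\limsup_T(F(x_T)-F^\star)/r_T=\infty$.*

*Proof.* By (2), $\sum1/T$ converges over the first set and $\sum1/(T\ln T)$ converges over the second. Kronecker's lemma gives (i). For (ii), inequality (2) implies $\limsup E_T/r_T=\infty$. Choose $T_1<T_2<\cdots$ and instances $f_k$ with error above $4^kr_{T_k}$ at time $T_k$. Apply (6) with $\epsilon_k^2=2^{-k}$. ∎

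### 4.2 Other Outputs and Other Updates

On bounded domains, averaging removes the logarithm from the rate of SGD. No output rule removes the obstruction (2).

**Theorem 2.** *Fix an SGDM schedule. For each $T$, let $\hat x_T$ be any, possibly randomized, function of $(x_t,f(x_t),g_t)_{t\le T}$. Let $\hat E_T$ be its worst-case expected error under (H1). Then $\sum_T(T\hat E_T)^{-2}\le2^{26}$.*

*Proof.* Put $Y_T=1+\max_{t\le T}S_tQ_t^{-3/4}$. We first make all iterates up to time $T$ bad at once. Split these times into the intervals $I_k=\{t\le T:2^k\le Q_t<2^{k+1}\}$, $k\ge0$. For each nonempty $I_k=\{n,\dots,m\}$, we find an instance $f_k$ and a run with error at least $2^{k/4}/(64Y_T)$ throughout $I_k$.

For $k=0$ we have $S_t\le2Y_T$ on $I_0$, and (5) with $\mu=1/(4Y_T)$ suffices. For $k\ge1$, apply Lemma 2 at horizon $m$ with $b=1/2$ and $a=W_n/(4S_m)$. Its hypotheses hold because $W_n\le W_m$, and $\|a\|\le1/4$. For $t\in I_k$ the error is at least
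$$\frac{\|W_n\|^2}{16S_m}\ge\frac{2^{k-1}}{16\cdot2^{3(k+1)/4}Y_T}\ge\frac{2^{k/4}}{64Y_T}.$$
Continue each run arbitrarily after time $m$. Combine them by (6) with $\epsilon_k^2=2^{-k/4}/16$, so that $\sum_k\epsilon_k^2\le1/2$. Then $F(x_t)\ge\rho:=1/(1024Y_T)$ for all $t\le T$.

Now let $f_\pm(x,y)=\max\{F(x),\rho(1\pm2y)\}$. Both are instances, with minimum $0$ at $(x^\star,\mp1/2)$. The points $(x_t,0)$ form a run on both, with identical values and subgradients up to time $T$. Since $f_++f_-\ge2\rho$ everywhere, $\hat E_T\ge\rho$.

It remains to sum over $T$. Let $w^{(k)}$ be the coordinatewise supremum of the vectors $W_t$ with $Q_t<2^{k+1}$. By monotonicity, $\|w^{(k)}\|^2\le2^{k+1}$. Also,
$$(Y_T-1)^2\le\sum_{k\ge0}2^{-3k/2}\Big(\sum_{j\le T}w^{(k)}_j\Big)^2.$$
Hardy's inequality gives $\sum_T(Y_T-1)^2/T^2\le8\sum_k2^{-k/2}<28$. Hence $\sum_TY_T^2/T^2\le(\sqrt{28}+\pi/\sqrt6)^2<2^6$. ∎

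With noise, one dimension suffices. The proof then needs only nonnegative updates, so it also covers Nesterov momentum and mixtures of several momentum buffers.

**Proposition 1.** *Let $x_1=0$ and $x_{t+1}=x_t-\sum_{j\le t}c_{t,j}g_j$ with deterministic $c_{t,j}\ge0$. Let $E_T'$ be the worst-case expected error over one-dimensional instances with additive i.i.d. centered noise and $|g_t|\le1$. Then $\sum_T(TE_T')^{-2}\le64\cdot87$.*

*Proof.* Write $x_T=-\sum_jW_{T,j}g_j$. These vectors satisfy the hypotheses of Lemma 3. Take $f(x)=\mu|x-1|$ and $g_t=\mu\operatorname{sign}(x_t-1)+\xi_t/2$, where the $\xi_t$ are independent uniform signs.

Let $R=\mathbb E|1+\frac12\sum_jW_{T,j}\xi_j|\ge1$. Khintchine's inequality $\mathbb E|\sum_jv_j\xi_j|\ge\|v\|/\sqrt2$ (Szarek, 1976) and symmetry give $R^2\ge Q_T/8$. With $\mu=\min\{1/2,R/(2S_T)\}$, the expected error is at least
$$\mu(R-\mu S_T)\ge\mu R/2\ge\min\{1/4,\ Q_T/(32S_T)\}.$$
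Thus $1/E_T'\le8(1+4S_T/Q_T)$. Conclude as in Theorem 1(b). ∎

## 5 Matching Upper Bounds

### 5.1 Convergence Rates With and Without Shrinking

For a positive sequence $r$, write $K_N=\sum_{T\le N}(Tr_T)^{-2}$ and $K=\lim_NK_N\in(0,\infty]$. The next theorem shows that this series is the only obstruction.

**Theorem 3.** *Let $r$ be positive and nonincreasing.*

*(a) With both infima taken over SGDM schedules,*
$$\frac{\sqrt K}{10}\le\inf\sup_T\frac{E_T}{r_T}\le\inf\sup_T\frac{\bar E_T}{r_T}\le3\sqrt K.$$

*(b) If $r_T\ge1/\sqrt T$ for all $T$, some schedule has $\bar E_T\le5r_T$ and $\Lambda_T\le2K_T+2$ for all $T$. Conversely, every schedule with $E_T\le Cr_T$ for all $T$ has $\Lambda_T\ge K_T/(210C^2)-1$.*

For example, SGDM attains $O(\sqrt{\ln T/T}\,(\ln\ln T)^p)$ exactly when $p>1/2$. It has no best monotone rate, since a convergent positive series stays convergent when its terms are multiplied by a sequence that diverges slowly enough.

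For $0\le p<1/2$, the least total shrinking that permits the rate $O((\ln T)^p/\sqrt T)$ is of order $(\ln T)^{1-2p}$. Taking $p=0$ shows that the shrinking $\Lambda_T=\ln T$ used by Li et al. (2022) is necessary up to a constant factor.

For regular rates, tuning the momentum does not enlarge what SGDM can attain: any constant value does as well, including zero.

**Proposition 2.** *Suppose that $r_T$ is nonincreasing, $\sqrt T\,r_T$ is nondecreasing and $K<\infty$. For every constant $\beta\in[0,1)$, SGDM with $\eta_t=1/(tr_t)$ satisfies $\bar E_T\le Cr_T$, where $C$ depends only on $\beta$ and $K$.*

### 5.2 The Exact Constant on a Range of Horizons

The number $8$ in Theorem 1(b) is optimal.

**Theorem 4.** *As $N\to\infty$, with the infimum taken over SGDM schedules,*
$$\inf\max_{T\le N}\sqrt T\,E_T=\Big(\frac18+o(1)\Big)\sqrt{\ln N}.$$
*The same holds for $\bar E_T$.*

### 5.3 Proofs

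We use FTRL with primal averaging. Given weights $a_t>0$ and nonincreasing $\gamma_t>0$, set
$$A_t=\sum_{i\le t}a_i,\qquad w_t=-\gamma_t\sum_{j<t}a_jg_j,\qquad x_t=\frac1{A_t}\sum_{i\le t}a_iw_i. \tag{7}$$
The guarantee below is, up to constants, Theorem 2 of Li et al. (2022), which builds on Cutkosky (2019). They write (7) in the form (3) with $s_t=A_t/A_{t+1}$. We need a representation with less shrinking. For constant $\gamma_t$, it reduces to the equivalence observed by Defazio (2020) and Sebbouh et al. (2021).

**Lemma 4.** *The iterates (7) are generated by a schedule with $\Lambda_T\le\ln(\gamma_1/\gamma_T)$, and*
$$A_T\bar E_T\le\frac1{2\gamma_T}+\frac12\sum_{t\le T}\gamma_ta_t^2.$$

*Proof.* Put $\Gamma_t=\sum_{i\le t}a_i\gamma_i$ and $p_t=\Gamma_t/A_t$. Then $p_t$ is nonincreasing, $p_1=\gamma_1$ and $p_t\ge\gamma_t$. Expanding (7) gives $x_t/p_t=-\sum_{j\le t}a_j(1-\Gamma_j/\Gamma_t)g_j$. Therefore
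$$x_{t+1}=\frac{p_{t+1}}{p_t}x_t-p_{t+1}\Big(\frac1{\Gamma_t}-\frac1{\Gamma_{t+1}}\Big)\sum_{j\le t}a_j\Gamma_jg_j.$$
After normalizing the sum, this is (3) with $\Lambda_T=\ln(p_1/p_T)$.

Let $e_t=\mathbb Ef(x_t)-f^\star$ and $\theta_t=\sum_{j\le t}a_jg_j$. Since $a_t(w_t-x_t)=A_{t-1}(x_t-x_{t-1})$, convexity gives
$$A_te_t-A_{t-1}e_{t-1}\le a_t\mathbb E\langle g_t,w_t-x^\star\rangle.$$
Moreover, $a_t\langle g_t,w_t\rangle=\frac{\gamma_t}2(\|\theta_{t-1}\|^2-\|\theta_t\|^2+a_t^2\|g_t\|^2)$. Sum over $t$, use that $\gamma_t$ is nonincreasing, and note that $-\langle\theta_T,x^\star\rangle-\frac{\gamma_T}2\|\theta_T\|^2\le\frac1{2\gamma_T}$. ∎

*Proof of Theorem 3.* The lower bounds follow by substituting $E_T\le Cr_T$ into Theorem 1(b) and (c). For the upper bounds, let $v_t=1/(2t\,r_{2t})$. Then
$$\sum_{t\le T}v_t^2\le K_{2T},\qquad\sum_{T/2\le t\le T}v_t\ge\frac{\ln2}{2r_T}. \tag{8}$$

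(a) Assume $K<\infty$ and take $a_t=v_t$, $\gamma_t=K^{-1/2}$. Lemma 4 gives $\Lambda_T=0$ and $A_T\bar E_T\le\sqrt K$. By (8), $\bar E_T\le3\sqrt K\,r_T$.

(b) Now $v_t^2\le1/(2t)$. Take $\gamma_t=\prod_{i\le t}(1-v_i^2)$ and $a_t=v_t/\gamma_t$. Then $\gamma_ta_t^2=1/\gamma_t-1/\gamma_{t-1}$, so Lemma 4 gives $\bar E_T\le1/(\gamma_TA_T)$. For $T/2\le t\le T$,
$$\frac{\gamma_T}{\gamma_t}\ge1-\sum_{t<i\le T}\frac1{2i}\ge1-\frac{\ln2}2.$$
By (8), $\gamma_TA_T\ge(1-\frac{\ln2}2)\frac{\ln2}{2r_T}\ge\frac1{5r_T}$. Finally, $\Lambda_T\le2\sum_{t\le T}v_t^2\le2K_{2T}\le2K_T+2$. ∎

The proofs of Proposition 2 and Theorem 4 are in the appendices.

## 6 Conclusion

We have characterized the monotone anytime rates of SGDM on unconstrained convex Lipschitz problems by the convergence of a single series. No choice of stepsizes, momenta or output rule gives $O(1/\sqrt T)$. Shrinking does, and the same series measures how much of it is needed.

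The lower bounds concern predetermined nonnegative parameters. A natural next step is to find the corresponding characterization when the parameters depend on the observed subgradients.

## A Proof of Proposition 2

We combine an auxiliary SGD sequence, as in Yang et al. (2016), with the suffix averages of Shamir and Zhang (2013), weighted as in Kornowski and Shamir (2026).

The stepsizes $\eta_t$ are nonincreasing, $t\eta_t$ is nondecreasing, and $\sum_t\eta_t^2=K$. Define
$$c_t=\sum_{k\ge0}\beta^k\eta_{t+k},\qquad\alpha_t=(1-\beta)c_t,\qquad z_t=x_t-\beta c_tm_{t-1}.$$
Then $z_{t+1}=z_t-\alpha_tg_t$, $(1-\beta)\eta_t\le\alpha_t\le\eta_t$, and $\mathbb E\|z_t-x_t\|\le\eta_t/(1-\beta)$. Let $u=x^\star$ or $u=z_k$. Since $f$ is $1$-Lipschitz, for $t\ge k$,
$$\mathbb E\langle g_t,z_t-u\rangle\ge\mathbb E[f(z_t)-f(u)]-\frac{2\eta_t}{1-\beta}.$$
Expanding $\|z_{t+1}-u\|^2$ gives, with $n_t=3\eta_t^2/(1-\beta)$,
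$$\sum_{t=k}^T\alpha_t\mathbb E[f(z_t)-f(u)]\le\frac12\mathbb E\|z_k-u\|^2+\sum_{t=k}^Tn_t. \tag{9}$$

Let $R_k=\sum_{t=k}^T\alpha_t$ and $F_k=R_k^{-1}\sum_{t=k}^T\alpha_t\mathbb Ef(z_t)$. For $k<T$, (9) with $u=z_k$ yields
$$F_{k+1}-F_k=\frac{\alpha_k}{R_{k+1}}\big(F_k-\mathbb Ef(z_k)\big)\le\Big(\frac1{R_{k+1}}-\frac1{R_k}\Big)\sum_{t=k}^Tn_t.$$
Sum over $k$ and bound $F_1$ by (9) with $u=x^\star$:
$$\mathbb Ef(z_T)-f^\star\le\frac1{2R_1}+\sum_{t\le T}\frac{n_t}{R_{\min\{t+1,T\}}}.$$
We have $R_k\ge(1-\beta)(T-k+1)\eta_T$. The first term and the terms with $t\le T/2$ therefore total $O(1/(T\eta_T))=O(r_T)$. For $t>T/2$ we have $\eta_t\le2\eta_T$, so the remaining terms total $O(\eta_TH_T)$. Passing from $z_T$ to $x_T$ costs $O(\eta_T)$. Finally, monotonicity of $\sqrt t\,r_t$ gives $K\ge H_T/(Tr_T^2)$, that is, $\eta_TH_T\le Kr_T$. ∎

## B Proof of Theorem 4

If $E_T\le C/\sqrt T$ for $T\le N$, Theorem 1(b) gives $H_N-H_M\le C^2(8+M^{-1/2})^2$. Taking $M=\lceil\ln N\rceil$ proves the lower bound.

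For the upper bound we shorten the momentum window. This replaces the factor $1/2$ of Lemma 4 by nearly $1/4$, the constant known for the proximal point method (Taylor et al., 2017).

**The schedule.** Fix $0<\varepsilon<1/10$. Put $\delta=\varepsilon^3$ and $\ell=(1+\varepsilon)H_{N+1}$. For $t\le N+1$ define
$$B_t=\frac1{1-H_t/\ell},\qquad\alpha_t^2=B_t-B_{t-1}=\frac{B_tB_{t-1}}{t\ell},\qquad A_t=\sum_{i\le t}\alpha_i,$$
where $\alpha_t>0$. Thus $1=B_0\le B_t\le1+1/\varepsilon$. Starting at $z_1=x_1=0$, let
$$z_{t+1}=z_t-\alpha_tg_t,\qquad x_{t+1}=\frac{\delta A_tx_t+\alpha_{t+1}z_{t+1}}{\delta A_t+\alpha_{t+1}}\qquad(t\le N).$$
The velocity $u_t=(x_{t+1}-x_t)/\alpha_{t+1}$, with $u_0=0$, satisfies
$$z_{t+1}-x_{t+1}=\delta A_tu_t,\qquad(\delta A_t+\alpha_{t+1})u_t=\delta A_{t-1}u_{t-1}-\alpha_tg_t. \tag{10}$$
After normalization, and with zero stepsizes for $t>N$, this is an SGDM schedule.

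**Two potentials.** Let $e_t=\mathbb Ef(x_t)-f^\star$, $V_t=\mathbb E\|u_t\|^2$, and
$$P_t=\tfrac12\mathbb E\|z_{t+1}-x^\star\|^2+\delta A_te_t,\qquad J_t=e_t+\tfrac\delta2A_tV_t.$$
Convexity gives $\mathbb E\langle g_t,x_t-x^\star\rangle\ge e_t$ and $\alpha_t\mathbb E\langle g_t,u_{t-1}\rangle\ge e_t-e_{t-1}$. Expanding $\|z_{t+1}-x^\star\|^2$ therefore yields
$$P_t+(1-\delta)\alpha_te_t\le P_{t-1}+\alpha_t^2/2. \tag{11}$$
Squaring the second identity in (10), dividing by $2\delta A_{t-1}$ and using $A_{t-1}\le A_t$ yields, for $t\ge2$,
$$J_t+\alpha_{t+1}V_t\le J_{t-1}+\frac{\alpha_t^2}{2\delta A_{t-1}}. \tag{12}$$

By (11), $P_t\le B_t/2$ and $\sum_{i\le t}\alpha_ie_i\le B_t$. Since $x_{t+1}$ is a convex combination of $z_1,\dots,z_{t+1}$, also $\mathbb E\|x_{t+1}-x^\star\|^2\le B_t$. The first identity in (10) then gives $\delta^2A_t^2V_t\le4B_t$, so
$$J_t\le3B_t/(\delta A_t). \tag{13}$$
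For $T\le(\ln N)/100$ we have $e_T\le\sqrt{B_T}=1+o(1)$, which already suffices.

**Estimates for larger horizons.** Let $(\ln N)/100<T\le N$, and write $A=A_T$, $B=B_T$. From now on $o(1)$ refers to $N\to\infty$ with $\varepsilon$ fixed, uniformly in $T$ and the instance. Constants in $O(\cdot)$ are absolute once $N$ is large enough in terms of $\varepsilon$.

For each fixed $\theta>0$, the definition of $B_t$ gives $B_t=B+o(1)$ on $\theta T\le t\le T+1$. Also $\alpha_t\le B/\sqrt{t\ell}$ for $t\le T$. Hence
$$A=(2+o(1))B\sqrt{T/\ell}. \tag{14}$$
Let $j$ be the first index with $A_j\ge\varepsilon A$. Then $j\ge(\varepsilon^2-o(1))T$. On $j\le t\le T$ it follows that $\alpha_{t+1}/\alpha_t=1+o(1)$, $\alpha_t=o(A)$ and $\sum_{t=j}^T\alpha_t^2=o(1)$. In particular, the last terms of (12) over this range sum to $o(1/A)$.

By (12) and (13), $\sum_{j<t\le T}\alpha_tV_t=O(B/(\delta\varepsilon A))$. Consider the indices $t>j$ with $A_t\le2\varepsilon A$. Over these, $\sum\alpha_tJ_t\le B+\delta\varepsilon A\sum\alpha_tV_t=O(B)$, while $\sum\alpha_t=(\varepsilon-o(1))A$. So one of them, say $k$, has $J_k=O(B/(\varepsilon A))$. Applying (12) from time $k$ onwards gives
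$$\max_{k\le t\le T}J_t+\sum_{k<t\le T}\alpha_tV_t=O\Big(\frac B{\varepsilon A}\Big).$$
As $\delta=\varepsilon^3$, both $\delta A_te_t$ and $\mathbb E\|z_{t+1}-x_{t+1}\|^2\le2\delta A_tJ_t$ are $O(\varepsilon^2B)$ for $k\le t\le T$. Consequently, on this range,
$$\mathbb E\|x_{t+1}-x^\star\|^2=2P_t+O(\varepsilon B),\qquad\sum_{k<t\le T}\alpha_t(J_t-e_t)=O(\varepsilon^2B). \tag{15}$$

**The constant.** Since $x_{t+1}=x_{T+1}-\sum_{t<i\le T}\alpha_{i+1}u_i$, Cauchy–Schwarz gives
$$\frac{\mathbb E\|x_{t+1}-x^\star\|^2}{A+\sum_{t<i\le T}\alpha_{i+1}}\le\frac{\mathbb E\|x_{T+1}-x^\star\|^2}A+\sum_{t<i\le T}\alpha_{i+1}V_i.$$
For $k\le t\le T$, the denominator on the left is $(1+o(1))L_t$, where $L_t=2A-A_t$. By (12), the last sum is at most $J_t-e_T+o(1/A)$. Using (15), we obtain
$$e_T\le J_t-\frac{2P_t}{L_t}+\frac{2P_T}A+O\Big(\frac{\varepsilon B}A\Big). \tag{16}$$

Multiply (16) by $\alpha_t/L_t^2$ and sum over $k<t\le T$. These weights total $1/A-1/L_k+o(1/A)=(1+O(\varepsilon))/(2A)$. By (11), (15) and summation by parts,
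$$\begin{aligned}\sum_{k<t\le T}\frac{\alpha_tJ_t}{L_t^2}&\le\sum_{k<t\le T}\frac{P_{t-1}-P_t}{L_t^2}+O\Big(\frac{\varepsilon B}{A^2}\Big)\\&=\frac{P_k}{4A^2}-\frac{P_T}{A^2}+\sum_{k<t\le T}\frac{2\alpha_tP_t}{L_t^3}+O\Big(\frac{\varepsilon B}{A^2}\Big).\end{aligned}$$
The second and third terms cancel those coming from (16), up to $O(\varepsilon B/A^2)$. Since $P_k\le B/2$, equation (14) gives
$$e_T\le(1+O(\varepsilon))\frac B{4A}=\Big(\frac18+O(\varepsilon)\Big)\sqrt{\frac{\ln N}T}.$$
This bounds $\bar E_T$, and hence $E_T$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎
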